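# A Short Convergence Proof for Mini-batch Stochastic ADMMs in Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Huang and Chen (2018) asserts that stochastic ADMM, with mini-batches of size $O(1/\epsilon)$ and no variance reduction (VR), finds an $\epsilon$-stationary point of a nonconvex nonsmooth problem in $O(1/\epsilon)$ iterations. We derive this from one deterministic lemma: each iteration is an inexact descent step for an exact augmented Lagrangian of Di Pillo–Grippo type. This function depends only on the current iterate and never falls below the optimal value. The proof covers the whole original range of step sizes and penalties, and needs no bound on the gradient. The same lemma gives the $O(1/T)$ rates of SVRG-ADMM and SAGA-ADMM. We also show that the original theorem is false under its full column rank hypothesis alone, and that our proof covers every linear constraint for which the theorem can hold.

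## 1 Introduction

Stochastic gradient methods are the standard way to minimize a large average $f=\frac1n\sum_{i=1}^n f_i$ of smooth losses plus a regularizer $g$. Their noise can be controlled by mini-batches [2] or by VR estimators such as SVRG [3] and SAGA [4]. When the regularizer acts through a linear map, it is convenient to split the variables:

$$\min_{x,y}\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=c. \tag{1}$$

The alternating direction method of multipliers (ADMM) [5] and its stochastic form [6] are designed for this problem. Here neither $f$ nor $g$ need be convex.

Deterministic nonconvex ADMM is analyzed in [7]–[10]. Huang and Chen [1] stated the $O(1/T)$ rate for mini-batch stochastic ADMM, with companion results for SVRG and SAGA. Later work treats SPIDER [11], general VR estimators [12], inexact subproblems [13] and adaptive batch sizes [14]. Recently, Lin et al. [15] used a residual-augmented Lyapunov function for deterministic ADMM with two nonsmooth blocks, under a subtransversality condition.

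The stochastic analyses share a plan. They bound the multiplier increment by subtracting the optimality conditions of two consecutive iterations. They absorb the resulting past quantities into a potential, and then need a lower bound for that potential along the trajectory. Table 1 summarizes the choices made.

**Table 1.** Potentials for nonconvex ADMM.

| Analysis | Added to the augmented Lagrangian | Lower bound |
|---|---|---|
| [9] (deterministic) | past primal and dual increments | along the trajectory, by contradiction |
| [1], [11], [14] | past steps, with a new weighted memory for each VR estimator | along the trajectory, assuming bounded gradients |
| [12] | four terms involving past iterates and gradient errors | along the trajectory |
| [13] | past increments of $x$, $y$ and $\lambda$ | assumed |
| This paper | current dual residual, for all three estimators | at every point |

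This leaves two questions.

1. *Can the rate be read off from one fixed function of the current iterate, as it can for stochastic gradient descent?*
2. *For which constraints is the theorem of [1] true?*

Our contributions are as follows.

1. We prove the main theorem of [1] from a lemma about a single step with an arbitrary gradient error. The potential has no memory, and its lower bound does not involve the algorithm or the noise. The complete proof is Appendices A.1 and A.2.
2. We obtain the SVRG and SAGA rates from the same lemma, with no new potential and no recursively defined weights.
3. We show that the theorem holds for all admissible $f$ and $g$ exactly when $c$ and the columns of $B$ lie in the range of $A$. Full column rank, which [1] allows, is not enough.

Our statement also corrects the output index in [1], and its thresholds differ from the printed ones by absolute constant factors. Section 2.1 gives the exact comparison.

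Several ingredients are borrowed. Penalizing the gradient of the Lagrangian is the idea of Di Pillo and Grippo [16]. The range condition appears in [8], [9], [13], and comparison with a nearby feasible point in [7], [8]. The dual residual of the *initial* point enters the bound in [9]. The expansion of the augmented Lagrangian and the residual estimates are standard, and we arrange the constants to match [1]. What we add is the observation that the function of [16] can replace all the history-dependent potentials.

### 1.1 Notations

Norms are Euclidean or spectral. Throughout, $A\ne0$, and $\phi$ is the smallest *positive* eigenvalue of $A^TA$. For a penalty $\rho>0$, a step size $\eta>0$ and a symmetric matrix $H\succ0$, put

$$P=H/\eta,\qquad p=\|P\|,\qquad a=\rho\phi .$$

The primal and dual residuals of $w=(x,y,\lambda)$ are

$$r=Ax+By-c,\qquad s=A^T\lambda-\nabla f(x),$$

and $r_t,s_t$ are their values at $w_t=(x_t,y_t,\lambda_t)$. The optimal value of (1) is $F^*$. We write $\partial g$ for the Fréchet subdifferential, so our bounds also hold for the larger limiting subdifferential.

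## 2 Nonconvex Mini-batch Stochastic ADMM without VR

The augmented Lagrangian of (1) is

$$\mathcal L_\rho(w)=f(x)+g(y)-\langle\lambda,r\rangle+\tfrac\rho2\|r\|^2 .$$

**Algorithm 1** (STOC-ADMM [1]). Start from $w_0$ with $g(y_0)<\infty$. For $t=0,1,\dots$, let $G_t$ be the average of $M$ independent stochastic gradients at $x_t$, and set

$$
\begin{aligned}
y_{t+1}&\in\arg\min_y\ \mathcal L_\rho(x_t,y,\lambda_t),\\
x_{t+1}&=\arg\min_x\ \langle G_t-A^T\lambda_t,x\rangle+\tfrac12\langle P(x-x_t),x-x_t\rangle+\tfrac\rho2\|Ax+By_{t+1}-c\|^2,\\
\lambda_{t+1}&=\lambda_t-\rho r_{t+1}.
\end{aligned}
$$

As is implicit in [1], a minimizer in the $y$-step exists and is chosen measurably. We write

$$d_t=x_{t+1}-x_t,\qquad e_t=G_t-\nabla f(x_t).$$

### 2.1 Convergence Analysis of Nonconvex Mini-batch STOC-ADMM

**Assumption 1.** Each stochastic gradient is unbiased with variance at most $\sigma^2$. Hence $\mathbb E\|e_t\|^2\le\nu:=\sigma^2/M$.

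**Assumption 2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** $f$ and $g$ are bounded below. Only the consequence $F^*>-\infty$ is used.

**Assumption 4.** $By-c\in\operatorname{Im}A$ for every $y$.

Assumption 4 is automatic when $A$ has full row rank. It says that every primal residual $r$ lies in $\operatorname{Im}A$. The singular value decomposition then gives

$$\phi\|r\|^2\le\|A^Tr\|^2,\qquad r=Az\ \text{ for some } z \text{ with }\ \phi\|z\|^2\le\|r\|^2. \tag{2}$$

**Definition 1** ([1]). A random point $w$ is *$\epsilon$-stationary* if each of $\mathbb E\|r\|^2$, $\mathbb E\|s\|^2$ and $\mathbb E\operatorname{dist}(B^T\lambda,\partial g(y))^2$ is at most $\epsilon$.

We require the parameters to satisfy, for some $\gamma>0$,

$$P+\frac\rho2A^TA\ \succeq\ \Big(\gamma+\frac{L+1}2+\frac{5(L^2+2p^2)}a\Big)I. \tag{3}$$

Every parameter choice allowed in [1] satisfies (3) with the $\gamma$ defined there (Appendix A.3). For any $A$, one valid choice is $H=I$, $\eta=1/(2L+2)$ and $\rho=40(L+1)/\phi$.

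Our only potential is

$$\boxed{\,V(w)=\mathcal L_\rho(w)+\frac5{3a}\,\|A^T\lambda-\nabla f(x)\|^2\,}$$

and we put $\Delta=V(w_0)-F^*$. The added term does not involve $y$, so the $y$-step minimizes $V$ exactly, whatever $g$ is. We keep the constants of [1]:

$$\kappa_1=3(L^2+p^2),\quad \kappa_2=\frac{5(L^2+p^2)}{\rho a},\quad \kappa_3=\rho^2\|A\|^2\|B\|^2,\quad \kappa_4=\frac12+\frac{10}a,$$

and set $\kappa=\max\{\kappa_1,\kappa_2,\kappa_3\}$.

**Lemma 1.** *Let Assumptions 2–4 and (3) hold. Then $V(w)\ge F^*$ for every $w$. Moreover, for arbitrary vectors $G_t$, the iterates of Algorithm 1 satisfy*

$$V(w_{t+1})-V(w_t)\le-\big(\gamma+\tfrac12\big)\|d_t\|^2-\langle e_t,d_t\rangle+\tfrac{10}a\|e_t\|^2 \tag{4}$$

*for $t\ge0$, and for $t\ge1$*

$$
\begin{aligned}
\|s_{t+1}\|^2&\le\kappa_1\|d_t\|^2+3\|e_t\|^2,\\
\|r_{t+1}\|^2&\le\kappa_2\big(\|d_t\|^2+\|d_{t-1}\|^2\big)+\tfrac5{\rho a}\big(\|e_t\|^2+\|e_{t-1}\|^2\big),\\
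\operatorname{dist}(B^T\lambda_{t+1},\partial g(y_{t+1}))^2&\le\kappa_3\|d_t\|^2 .
\end{aligned}\tag{5}
$$

Appendix A.1 proves Lemma 1. To state the theorem, let $\theta_t=\mathbb E[\|d_t\|^2+\|d_{t-1}\|^2]$, as in the proof given in [1].

**Theorem 1.** *Let Assumptions 1–4 and (3) hold. For $\epsilon>0$ define*

$$M_0=\frac{2\sigma^2}\epsilon\max\Big\{\kappa_1\kappa_4+3,\ \kappa_2\kappa_4+\frac{10}{\rho a},\ \kappa_3\kappa_4\Big\},\qquad T_0=\frac{\kappa\Delta}{\gamma\epsilon}.$$

*Take $M\ge32M_0$ and $T\ge\max\{2,4T_0\}$. Let $t^*$ minimize $\theta_t$ over $2\le t\le T+1$, or draw it uniformly from this range, independently of the run. Then $w_{t^*+1}$ is an $\epsilon$-stationary point of (1).*

Appendix A.2 proves Theorem 1. Thus a fixed step size, $O(1/\epsilon)$ iterations and $O(1/\epsilon^2)$ stochastic gradients suffice. The statement compares with [1, Theorem 1] as follows.

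- **Gradients.** The assumption that $\nabla f$ is bounded is dropped.
- **Rank.** In [1], $A$ may have full row or full column rank. For a wide matrix the constants there are undefined, since they divide by $\lambda_{\min}(A^TA)=0$; Theorem 1 covers this case. For a tall matrix, [1] recovers $\lambda$ from $A^T\lambda$ by a pseudoinverse, which is invalid unless $\lambda\in\operatorname{Im}A$. Section 5 shows that Assumption 4 cannot be avoided.
- **Index.** The statement in [1] names iterate $t^*$, but its proof estimates iterate $t^*+1$. The shift is necessary (Appendix A.3).
- **Thresholds.** The printed thresholds are $M_0$ and $T_0$, with a potential gap $\Psi_1-\Psi^*$ in place of $\Delta$. Theorem 1 also holds with that gap (Appendix A.3). We do not remove the factors $32$ and $4$. The argument in [1] does not give the printed values either: it loses a constant factor in $T$, and its noise term carries a factor $1/\gamma$ that is missing from $M_0$ and can be arbitrarily large.

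## 3 Nonconvex Mini-batch SVRG-ADMM

In Sections 3 and 4, Assumption 1 is not needed and each $\nabla f_i$ is $L$-Lipschitz. Ties in the $y$-step are broken by a fixed rule. The batch $\mathcal I_t$ is a uniform $M$-element subset of $\{1,\dots,n\}$, independent of the past. Algorithm 1 is run with

$$G_t=\frac1M\sum_{i\in\mathcal I_t}\big(\nabla f_i(x_t)-\nabla f_i(z_i^t)\big)+\frac1n\sum_{i=1}^n\nabla f_i(z_i^t), \tag{6}$$

where the points $z_i^t$ are determined before $\mathcal I_t$ is drawn. SVRG-ADMM with epoch length $m$ uses $z_i^t=x_{m\lfloor t/m\rfloor}$.

### 3.1 Convergence Analysis of Nonconvex Mini-batch SVRG-ADMM

Put

$$U_t=\frac1{Mn}\sum_{i=1}^n\mathbb E\|x_t-z_i^t\|^2,\qquad \hat\theta_t=\theta_t+U_t+U_{t-1}.$$

**Lemma 2.** *Let Assumptions 2–4 and (3) hold. Suppose that $C\ge0$ satisfies $\gamma>\kappa_4L^2C$ and*

$$\sum_{t<N}U_t\le C\sum_{t<N}\mathbb E\|d_t\|^2\qquad\text{for all }N. \tag{7}$$

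*If $t^*$ minimizes $\hat\theta_t$ over $1\le t\le T$, then $w_{t^*+1}$ is $\epsilon$-stationary whenever*

$$T\ge\frac{2(1+C)\kappa\Delta}{(\gamma-\kappa_4L^2C)\,\epsilon}.$$

**Theorem 2.** *SVRG-ADMM satisfies (7) with $C=m(m-1)/(2M)$. Under Assumptions 2–4 and (3) with $\gamma>\kappa_4L^2C$, it therefore has the $O(1/T)$ rate of Lemma 2, for any batch size.*

Appendix B contains both proofs. The positivity requirement of [1, Lemma 5] forces $\gamma>(2^{m-1}-1)\kappa_4L^2/M$. This implies our condition, since $2^{m-1}-1\ge m(m-1)/2$.

## 4 Nonconvex Mini-batch SAGA-ADMM

SAGA-ADMM uses (6) with $z_i^0=x_0$. After step $t$ it sets $z_i^{t+1}=x_{t+1}$ for $i\in\mathcal I_t$ and leaves the other points unchanged.

### 4.1 Convergence Analysis of Nonconvex Mini-batch SAGA-ADMM

**Theorem 3.** *SAGA-ADMM satisfies (7) with $C=4n^2/M^3$. Under Assumptions 2–4 and (3) with $\gamma>\kappa_4L^2C$, it therefore has the $O(1/T)$ rate of Lemma 2, for any batch size.*

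Appendix C contains the proof. This condition differs from that of [1, Lemma 9]. Ours is independent of $T$, whereas the weights there grow geometrically with $T$.

With $M=\lceil n^{2/3}\rceil$ and $m=\lceil n^{1/3}\rceil$, both theorems have $C\le4$. They then give $O(n+n^{2/3}/\epsilon)$ gradient evaluations, the order stated in [11].

## 5 Counterexamples

The first result shows that Assumption 4 is necessary for each individual constraint.

**Proposition 1.** *Suppose $(A,B,c)$ violates Assumption 4. There is a bounded Lipschitz $g$ with the following property. For every $\rho>0$ there is $\epsilon_0>0$ such that every run of Algorithm 1 has $\|r_t\|^2\ge\epsilon_0$ for all $t\ge1$.*

For example, take $A=(1,1)^T$, $B=-I_2$, $c=0$ and $f=0$. This problem is feasible and meets all the assumptions of [1], yet no iterate $w_t$ with $t\ge1$ is $\epsilon$-stationary for $\epsilon<\epsilon_0$.

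Convexity of $g$ does not rescue the original statement.

**Proposition 2.** *Let $\rho>L>0$ and let $P=p>0$ be a scalar. There is a feasible problem with $A=(1,0)^T$, $g=0$, and a bounded $f$ with bounded $L$-Lipschitz derivative, on which Algorithm 1 with exact gradients has a bounded orbit with $\inf_t\|r_t\|>0$.*

Here $\phi=1$, so (3) holds when $\rho$ is large. Appendix D proves both propositions. For related counterexamples, and for positive results under additional regularity, see [15].

## 6 Conclusion

Stochastic ADMM is an inexact descent method for one fixed function, which is bounded below by the optimal value. Summing its one-step inequality proves the mini-batch theorem. For SVRG and SAGA it only remains to bound the total gradient error by the total squared step length. The range condition used throughout cannot be weakened without restricting $f$ or $g$.

## Appendix A: Convergence Analysis of Nonconvex Mini-batch STOC-ADMM

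### A.1 Proof of Lemma 1

*Residuals.* Drop the index $t$ and write $+$ for $t+1$. Put $v=Pd+e$. The optimality condition of the $x$-step is $A^T\lambda_+=\nabla f(x)+v$. Hence

$$s_+=v+\nabla f(x)-\nabla f(x_+),\qquad \rho A^Tr_+=s-v .$$

By Cauchy–Schwarz and (2),

$$
\begin{gathered}
\tfrac12\|v\|^2\le p^2\|d\|^2+\|e\|^2,\qquad \tfrac13\|s_+\|^2\le(L^2+p^2)\|d\|^2+\|e\|^2,\\
\rho\|r_+\|^2\le\tfrac1a\|s-v\|^2\le\tfrac5a\big(\tfrac13\|s\|^2+\tfrac12\|v\|^2\big).
\end{gathered}\tag{8}
$$

These give the first two lines of (5). The third follows from the optimality condition of the $y$-step, which reads $B^T(\lambda_++\rho Ad)\in\partial g(y_+)$.

*Descent.* The $y$-step does not increase $\mathcal L_\rho$. The function $\mathcal L_\rho(\cdot,y_+,\lambda)-f$ is quadratic, with Hessian $\rho A^TA$ and gradient $-A^T\lambda_+$ at $x_+$. So the $x$-step changes $\mathcal L_\rho$ by

$$
\begin{aligned}
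f(x_+)-f(x)-\langle A^T\lambda_+,d\rangle-\tfrac\rho2\|Ad\|^2
&\le\tfrac L2\|d\|^2-\langle v,d\rangle-\tfrac\rho2\|Ad\|^2\\
&\le-\Big(\gamma+\tfrac12+\tfrac{5(L^2+2p^2)}a\Big)\|d\|^2-\langle e,d\rangle,
\end{aligned}
$$

using Assumption 2 and then (3). The rest of the change in $V$ comes from the $\lambda$-step and from the added term. By (8), it is

$$\rho\|r_+\|^2+\tfrac5{3a}\big(\|s_+\|^2-\|s\|^2\big)\le\tfrac5a\big(\tfrac12\|v\|^2+\tfrac13\|s_+\|^2\big)\le\tfrac{5(L^2+2p^2)}a\|d\|^2+\tfrac{10}a\|e\|^2 .$$

Adding the last two displays gives (4).

*Lower bound.* Testing (3) on an eigenvector of $A^TA$ for $\phi$ gives $5L^2<a^2/2+ap-10p^2\le a^2$. Thus $a\ge2L$. For any $w$, take $z$ as in (2). The pair $(x-z,y)$ is feasible, and $\langle\nabla f(x),z\rangle=\langle\lambda,r\rangle-\langle s,z\rangle$. Therefore

$$F^*\le f(x-z)+g(y)\le\mathcal L_\rho(w)+\langle s,z\rangle-\tfrac{a-L}2\|z\|^2\le\mathcal L_\rho(w)+\tfrac1a\|s\|^2\le V(w).\qquad\blacksquare$$

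### A.2 Proof of Theorem 1

Insert $-\langle e_t,d_t\rangle\le\frac14\|d_t\|^2+\|e_t\|^2$ into (4) and sum over $0\le t\le T+1$. Use $V\ge F^*$ and $1+10/a\le2\kappa_4$, and then take expectations:

$$\big(\gamma+\tfrac14\big)\sum_{t=1}^{T+1}\mathbb E\|d_t\|^2\le\Delta+2(T+2)\kappa_4\nu . \tag{9}$$

Since $T\ge2$, either choice of $t^*$ satisfies

$$\mathbb E\,\theta_{t^*}\le\frac1T\sum_{t=2}^{T+1}\theta_t\le\frac{2\Delta/T+8\kappa_4\nu}{\gamma+1/4}\le\frac{2\Delta}{\gamma T}+32\kappa_4\nu .$$

By (5), each of the three quantities in Definition 1 at $w_{t^*+1}$ is at most

$$\frac{2\kappa\Delta}{\gamma T}+32\nu\max\Big\{\kappa_1\kappa_4+3,\ \kappa_2\kappa_4+\frac{10}{\rho a},\ \kappa_3\kappa_4\Big\}\le\frac\epsilon2+\frac\epsilon2 .\qquad\blacksquare$$

### A.3 Comparison with the Statement in [1]

This subsection is not used in the proof above.

*Parameters.* Let $A$ have full column rank, and let $\phi^H_{\min},\phi^H_{\max}$ be the extreme eigenvalues of $H$. In [1],

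$$\gamma=\frac{\phi^H_{\min}}\eta+\frac a2-\frac{L+1}2-\frac{5(L^2+2p^2)}a .$$

This value satisfies the matrix inequality (3), because $P+\frac\rho2A^TA\succeq(\phi^H_{\min}/\eta+a/2)I$. With $\varphi=L+1+10L^2/a-a$, we have

$$2\eta^2\gamma=-\varphi\eta^2+2\phi^H_{\min}\eta-20(\phi^H_{\max})^2/a .$$

The three cases of [1, Lemma 2] place $\eta$ between the roots of this polynomial when $\varphi>0$, and beyond its largest root when $\varphi=0$ or $\varphi<0$. In each case $\gamma>0$.

*The gap.* The potential of [1] is $\Psi_t=\mathbb E[\mathcal L_\rho(w_t)+\frac5a(L^2+p^2)\|d_{t-1}\|^2]$. By (8), $\mathbb EV(w_t)\le\Psi_t+5\nu/a$, so the sequence $(\Psi_t)_{t\ge1}$ is bounded below. Let $\Psi^*$ be any lower bound for it.

The proof of (4) uses $s_+$ only through its upper bound in (8). So (4) remains true with $V(w_{t+1})$ replaced by $\mathcal L_\rho(w_{t+1})+\frac5a(L^2+p^2)\|d_t\|^2$. Sum over $1\le t\le T+1$ as in A.2, using this form at the last step. This gives (9), and hence Theorem 1, with $\Psi_1-\Psi^*$ in place of $\Delta$.

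*The index.* Let $f=0$, $A=1$, $B=-1$, $c=0$, and let $g$ be the indicator function of $[0,\infty)$. Start from $x_0=y_0=1$ and $\lambda_0=2\rho$, with exact gradients. Then $y_1=0$, $d_0=\rho/(p+\rho)$ and $d_t=0$ for $t\ge1$. So $t^*=2$ minimizes $\theta_t$ for every $T$, although $r_2=p/(p+\rho)\ne0$.

## Appendix B: Convergence Analysis of Nonconvex Mini-batch SVRG-ADMM

### B.1 Proof of Lemma 2

Given the past, $e_t$ is the centered mean of a uniform sample of $M$ of the vectors $\nabla f_i(x_t)-\nabla f_i(z_i^t)$. Its variance is at most $1/M$ times their mean squared norm. Hence $\mathbb E\|e_t\|^2\le L^2U_t$.

Insert $-\langle e_t,d_t\rangle\le\frac12\|d_t\|^2+\frac12\|e_t\|^2$ into (4), sum, and use (7):

$$\gamma\sum_{t<N}\mathbb E\|d_t\|^2\le\Delta+\kappa_4L^2C\sum_{t<N}\mathbb E\|d_t\|^2 .$$

The sums are finite, because each iterate takes finitely many values. Rearranging and using (7) again gives

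$$\sum_{t\ge1}\hat\theta_t\le\frac{2(1+C)\Delta}{\gamma-\kappa_4L^2C}.$$

Since $3L^2\le\kappa_1$ and $5L^2/(\rho a)\le\kappa_2$, (5) bounds each quantity in Definition 1 at $w_{t+1}$ by $\kappa\hat\theta_t$. Finally, $\hat\theta_{t^*}\le\frac1T\sum_{t\ge1}\hat\theta_t$. $\blacksquare$

### B.2 Proof of Theorem 2

For $t=km+j$ with $0\le j<m$, Cauchy–Schwarz gives

$$\|x_t-x_{km}\|^2\le j\sum_{l=km}^{t-1}\|d_l\|^2 .$$

When we sum over $t<N$, each $\|d_l\|^2$ receives total weight at most $\sum_{j<m}j=m(m-1)/2$. Take expectations and divide by $M$. $\blacksquare$

## Appendix C: Convergence Analysis of Nonconvex Mini-batch SAGA-ADMM

### C.1 Proof of Theorem 3

Put $u_t=(MU_t)^{1/2}$, $D_t=(\mathbb E\|d_t\|^2)^{1/2}$ and $q=(1-M/n)^{1/2}$. The update gives

$$x_{t+1}-z_i^{t+1}=\mathbf 1_{\{i\notin\mathcal I_t\}}\,d_t+\mathbf 1_{\{i\notin\mathcal I_t\}}\,(x_t-z_i^t).$$

Exactly a fraction $q^2$ of the indices lie outside $\mathcal I_t$, and $\mathcal I_t$ is independent of $x_t-z_i^t$. Minkowski's inequality, over the randomness and a uniform index $i$, therefore gives $u_{t+1}\le q(D_t+u_t)$.

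Since $u_0=0$, the vectors $u=(u_t)_{t<N}$ and $D=(D_t)_{t<N}$ satisfy $\|u\|\le q(\|D\|+\|u\|)$. As $1-q\ge M/(2n)$, we get $\|u\|\le(2n/M)\|D\|$. Squaring gives (7) with $C=4n^2/M^3$. $\blacksquare$

## Appendix D: The Counterexamples

### D.1 Proof of Proposition 1

Choose a unit vector $u\perp\operatorname{Im}A$ such that $\ell(y)=\langle u,By-c\rangle$ is not identically zero. Then $\|r_t\|\ge|\ell(y_t)|$. If $\ell$ is constant, take $g=0$.

Otherwise choose $h$ with $\langle u,Bh\rangle=1$, and set

$$g(y)=\max\{1-|\ell(y)|,0\},\qquad \delta=\min\Big\{\frac12,\frac1{\rho\|Bh\|^2}\Big\}.$$

The objective $\Phi$ of the $y$-step is a continuous coercive function of $By$, so it has a minimizer $y$. If $|\ell(y)|<\delta/2$, then

$$\Phi(y+\delta h)+\Phi(y-\delta h)-2\Phi(y)=2|\ell(y)|-2\delta+\rho\delta^2\|Bh\|^2<0,$$

which contradicts minimality. Hence $\|r_t\|\ge\delta/2$ for all $t\ge1$. $\blacksquare$

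### D.2 Proof of Proposition 2

Take $c=0$ and $B=(b,\sqrt{L/\rho})^T$, where $b=\sqrt{1-L/\rho}$. Let $f'(x)=-Lx$ on $[-1,1]$, and $f'(x)=-L\operatorname{sign}(x)\max\{2-|x|,0\}$ elsewhere.

Choose $\omega\in(0,\pi/2)$ with $2(\rho+p)(1-\cos\omega)=L$, and put $x_t=\cos\omega t$ for $t\in\mathbb Z$. Then

$$(\rho+p)(d_t-d_{t-1})=-Lx_t .$$

The vectors $A,B$ form a basis of $\mathbb R^2$, so we may define $y_{t+1}$ and $\lambda_{t+1}$ by

$$y_{t+1}=-b(x_t+d_{t-1}),\qquad A^T\lambda_{t+1}=-Lx_t+pd_t,\qquad B^T\lambda_{t+1}=-\rho b\,d_t .$$

Substitution gives

$$
\begin{aligned}
\rho B^Tr_{t+1}&=\rho b(d_t-d_{t-1})=B^T(\lambda_t-\lambda_{t+1}),\\
\rho A^Tr_{t+1}&=\rho(d_t-d_{t-1})+L(x_t+d_{t-1})=Ld_{t-1}-p(d_t-d_{t-1})=A^T(\lambda_t-\lambda_{t+1}).
\end{aligned}
$$

So the multiplier update holds. The two equations defining $\lambda_{t+1}$ are then the optimality conditions of the $x$-step and the $y$-step, and both subproblems are strictly convex. Thus $(w_t)$ is a bounded orbit of Algorithm 1.

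The same formulas show that $r_{t+1}$ is a fixed invertible linear function of $(x_t,x_{t-1})$. This pair stays on the ellipse

$$x_t^2-2x_tx_{t-1}\cos\omega+x_{t-1}^2=\sin^2\omega,$$

so $\inf_t\|r_t\|>0$. $\blacksquare$
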